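\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hT}{\widehat{T}_n}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\pf}[1]{\vspace{2mm}\noindent PROOF OF #1\par\vspace{1mm}\noindent}
\newcommand{\epf}{\hfill$\Box$\vspace{3mm}}
\newcommand{\rf}{\par\vspace{1.8mm}\noindent}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf When does a bandwidth search overfit? Kernels and follow-up sizes for functional classification with MNAR labels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When class labels are missing not at random (MNAR), the bandwidth and the nonignorability parameter of a kernel classifier can be chosen on a validation sample in which a few missing labels are recovered by follow-up. We determine when this search is consistent. We consider covariate laws with uniformly comparable, doubling small-ball probabilities, continuous regression and selection functions, and smooth decreasing kernels that vanish linearly at the edge of their support. The search covers all bandwidths below a slowly vanishing bound. Under mild conditions on the sample split, it is consistent for all such models if and only if two conditions hold. First, the vote of $N$ neighbors has finite VC dimension for each fixed $N$, with no restriction on its growth. Second, the expected follow-up size is of larger order than $\log n$. If the nonignorability parameter is known, the follow-up size need only diverge. Kernels in a quasi-analytic Denjoy--Carleman class meet the first condition. Every other such class contains a small perturbation of the Epanechnikov kernel for which the search is inconsistent, even with complete data.
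\end{abstract}

\section{Introduction}\label{intro}
Let $(\chi,Y)$ be a random pair, where $\chi$ is a curve in $\X=L^2([0,1])$ with law $\mu$ and $Y\in\{0,1\}$ is its label. A classifier $T:\X\to\{0,1\}$ has error $L(T)=P\{T(\chi)\ne Y\}$. The least error $L^*$ is attained by thresholding $\eta(x)=E[Y|\chi=x]$ at $1/2$. Suppose that $Y$ is seen only when an indicator $\Delta$ equals 1 and that, as in Kim and Yu (2011),
\begin{equation}\label{model}
P\{\Delta=1\,|\,\chi=x,Y=y\}=\frac{1}{1+e^{g(x)}\,(\theta^*)^{y}}
\end{equation}
for an unknown function $g$ and a number $\theta^*>0$. The labels are missing not at random (MNAR) when $\theta^*\neq1$.

Mojirsheibani (2025) proposed a family of kernel classifiers for this problem; see also Mojirsheibani et al (2022). The family is indexed by a bandwidth $h$ and a function $\varphi$ of the label, which enters only through $\theta=\varphi(1)/\varphi(0)$. Both are chosen by minimizing a weighted error count on $\ell$ of the $n$ observations, among which each missing label is recovered with probability $p_n$. When $h$ ranges over an interval, his Theorem 3 bounds the excess error in terms of the expected shatter coefficient of the family. His Theorem 4 makes the bound explicit for the Epanechnikov kernel and requires $\ell p_n^2/\log n\to\infty$. He also suggests that the shape of the kernel matters little and that a handful of follow-ups is enough in practice. This leads to our question: \emph{for exactly which kernels, and which follow-up sizes, is the selected classifier consistent?}

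For complete data, selection of this kind was studied by Devroye (1988) and Devroye et al (1996; Ch.\,25). They use the kernel complexity $\kappa_m$, the largest number of sign changes that the vote of $m$ training points can make as $h$ varies. Their consistency results need $\log\kappa_m=o(\ell)$, and they show that $\kappa_m$ can be infinite. Similarly, Sontag (1992) found smooth activation functions giving infinite VC dimension, while Macintyre and Sontag (1993) obtained finiteness from model theory. Neither kind of result answers the question. Infinite complexity makes an upper bound useless, but does not show that the rule fails under a fixed distribution. Finiteness alone gives no control of the growth in $m$. Other work on tuning classifiers treats finite or countable families (Biau et al (2005)) or smooth densities in Euclidean space (Hall and Kang (2005)). We know of no earlier condition on the kernel that is both necessary and sufficient.

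We prove the following under the assumptions of section \ref{assume}, which include a doubling condition on small-ball probabilities. (a) Over small bandwidths whose balls contain many training points, the complexity of the kernel is irrelevant: we give a deviation bound with no shatter coefficient in it. (b) A search over an interval of values of $\theta$ and all $h\le\bar h_n$, with $\bar h_n\to0$, is consistent for all models if and only if the vote of each \emph{fixed} number of neighbors has finite VC dimension and $\ell p_n/\log n\to\infty$. When $\theta^*$ is known, the second condition becomes $\ell p_n\to\infty$. (c) For the Epanechnikov kernel and a fixed range of bandwidths, the exact condition is again $\ell p_n/\log n\to\infty$. Thus the follow-up size must outgrow $\log n$, rather than $\sqrt{\ell\log n}$. (d) Membership of the kernel in a Denjoy--Carleman class guarantees the VC condition exactly when the class is quasi-analytic.

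Section \ref{main} defines the rule and states (a). Section \ref{bandw} states (b)--(d). The proofs are in section \ref{proofs}.

\section{Main results}\label{main}
\subsection{The selection rule}
Split $n$ iid copies of $(\chi,Y,\Delta)$ into a training sample of size $m$ and a validation sample of size $\ell$. Give the $i$th training point the \emph{mark} $z_i=Y_i$ if $\Delta_i=1$, and $z_i=*$ otherwise. For a kernel $K$ and a point $x$, put
\[
W_z=\sum_{i:\,z_i=z}K\big(\|x-\chi_i\|/h\big),\quad z\in\{1,0,*\},\qquad W=W_1+W_0+W_*,\qquad \rho=\frac{\theta W_1}{\theta W_1+W_0},
\]
with $0/0=0$. Mojirsheibani's regression estimate is $\widehat R_{\theta,h}(x)=(W_1+\rho W_*)/W$. It exceeds $1/2$ exactly when the \emph{vote}
\begin{equation}\label{vote}
G_{\theta,h}(x)=W_1-W_0+(2\rho-1)W_*=2(W_1+\rho W_*)-W
\end{equation}
is positive. Let $T_{\theta,h}=\ind\{G_{\theta,h}>0\}$. Let $\delta_i$ be independent Bernoulli$(p_n)$ follow-up indicators, independent of the data. The validation error is
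\[
\hL(T)=\frac1\ell\sum_{i\in\text{validation}}w_i\,\ind\{T(\chi_i)\ne Y_i\},\qquad w_i=\Delta_i+\frac{(1-\Delta_i)\delta_i}{p_n}.
\]
Put $k_n=\ell p_n$, so that the expected number of follow-ups is $k_nP\{\Delta=0\}$.

Fix $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. The case $\theta_-=\theta_+$ means that $\theta^*$ is known. Let $\Theta_n\subset\Theta$ be sets with $\sup_{\theta\in\Theta}{\rm dist}(\theta,\Theta_n)\to0$, such as finite covers or $\Theta$ itself. For a set $H_n$ of bandwidths, let $(\widehat\theta,\widehat h)$ be any measurable minimizer of $\hL(T_{\theta,h})$ over $\Theta_n\times H_n$, and put $\hT=T_{\widehat\theta,\widehat h}$. The rule is \emph{consistent} if $E\,L(\hT)\to L^*$.

\subsection{Does the complexity of the kernel matter when neighbors are plentiful?}\label{assume}
Let $S$ be the support of $\mu$, let $B(x,h)$ be the open ball, and put $\phi(h)=\inf_{x\in S}\mu(B(x,h))$. The first assumption is in force throughout.

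\vspace{2mm}\noindent
{\bf Assumption (B0)} The kernel is strictly decreasing and twice continuously differentiable on $[0,1]$, with $K(0)=1$ and $K'(1-)<0$, and it vanishes on $[1,\infty)$. Also $\ell\le m$, $\ell/\log n\to\infty$, and $k_n\ge1$.

\vspace{2mm}\noindent
{\bf Assumption (B1)} The law $\mu$ has no atoms, and there is a constant $C_0$ such that $\mu(B(x,2h))\le C_0\,\phi(h)$ for all $x\in S$ and $h>0$.

\vspace{2mm}\noindent
{\bf Assumption (B2)} Model (\ref{model}) holds with $\theta^*\in\Theta$, and $\eta$ and $g$ are continuous on $S$.

\vspace{2mm}\noindent
Assumption (B1) is the uniform small-ball condition (A1) of Mojirsheibani (2025), together with the doubling property implied by his (A4); see also Ferraty et al (2010). Like those conditions, it excludes Gaussian processes. It forces $\phi>0$, so $S$ is compact. Hence under (B2) the probabilities (\ref{model}) lie in $[\pi,1-\pi]$ for some $\pi>0$.

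\begin{thm}\label{T1}
Suppose that (B0)--(B2) hold. Let $0<h_-\le h_+<\infty$ and $u_0=m\phi(h_-)$. Then
\[
E\sup_{\theta\in\Theta,\ h_-\le h\le h_+}\big|\hL(T_{\theta,h})-L(T_{\theta,h})\big|\ \le\ C\left\{\sqrt{\frac{\log n}{k_n}}+\frac1{\sqrt{u_0}}+\phi(h_+)\log(2+u_0)\right\},
\]
where $C$ depends only on $K(1/2)$, $\Theta$, $C_0$ and $\pi$. The rule with $H_n=[h_-,h_+]$ is consistent whenever $h_+\to0$, $m\phi(h_-)\to\infty$ and $k_n/\log n\to\infty$.
\end{thm}

The theorem covers kernels of infinite complexity. Fine oscillations of $K$ can change a decision only where the vote is nearly tied. The randomness of the indicators $\Delta_i$ makes near ties rare, and two parameters cannot be tuned to tie many distant votes at once.

\section{Bandwidth selection over a full range}\label{bandw}
\subsection{An exact criterion}
From now on $H_n=(0,\bar h_n]$, where $0<\bar h_n\le\infty$ and the value $\infty$ stands for $H_n=(0,\infty)$. We call a model $(\mu,\eta,g,\theta^*)$ \emph{regular} if it satisfies (B1), (B2) and $m\phi(\bar h_n)\to\infty$. The last condition says that $H_n$ contains useful bandwidths, and it is automatic for a fixed range.

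A \emph{configuration} is a finite list of pairs $(d_i,z_i)$ with $d_i>0$ and $z_i\in\{1,0,*\}$. Its vote $G_{\theta,h}$ is defined by (\ref{vote}), with $d_i$ in place of $\|x-\chi_i\|$. Let $V_N$ be the VC dimension of the class of sets $\{G_{\theta,h}>0\}$, $\theta\in\Theta$, $h>0$, on the configurations of length at most $N$. It depends only on $K$ and $\Theta$. Consider the condition
\begin{equation}\tag{V}
V_N<\infty\quad\text{for every } N .
\end{equation}

\begin{thm}\label{T2}
Suppose that (B0) holds, that $\bar h_n\to0$, and that $\Theta_n=\Theta$.

\noindent{\rm(i)} If $\theta_-<\theta_+$, the rule is consistent for every regular model if and only if {\rm(V)} holds and $k_n/\log n\to\infty$.

\noindent{\rm(ii)} If $\theta_-=\theta_+$, the rule is consistent for every regular model if and only if {\rm(V)} holds and $k_n\to\infty$.

\noindent For kernels satisfying {\rm(V)}, part {\rm(i)} holds for general sets $\Theta_n$ as well.
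\end{thm}

The extra logarithm in (i) is caused by the nonignorability parameter. With $\theta=\theta^*$, a local vote of many neighbors is close only where $\eta$ is close to $1/2$, and mistakes there are cheap. A wrong $\theta$ can make the vote close where $\eta$ is not $1/2$. The bandwidth can then be used to fit the follow-up labels.

\subsection{Special cases: the Epanechnikov kernel and its perturbations}
The next result concerns the rule of Mojirsheibani (2025; Theorem 4), with a range that does not shrink.

\begin{thm}\label{T3}
Suppose that (B0) holds with $K(t)=(1-t^2)_+$, that $\theta_-<\theta_+$, and that $\bar h_n=\bar h\in(0,\infty]$ is fixed. The rule is consistent for every regular model if and only if $k_n/\log n\to\infty$. If this condition fails, the rule is inconsistent for a regular model with constant $g$ and Lipschitz $\eta$.
\end{thm}

Next we ask how much smoothness guarantees (V). Let $1=M_0\le M_1\le\cdots$ be log-convex. Write $K\in\mathcal C\{M\}$ if $K|_{[0,1]}$ extends to a function $f$ on a neighborhood of $[0,1]$ with $|f^{(j)}|\le c^{j+1}j!\,M_j$ for all $j$ and some $c$. This Denjoy--Carleman class is \emph{quasi-analytic} if $\sum_{j\ge1} M_{j-1}/(jM_j)=\infty$. The choice $M_j=1$ gives the real analytic functions. Put $\|f\|_M=\sup_j\|f^{(j)}\|_\infty/(j!M_j)$.

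\begin{thm}\label{T4}
{\rm(i)} If $\mathcal C\{M\}$ is quasi-analytic, every kernel in it satisfies {\rm(V)}.

\noindent{\rm(ii)} Otherwise, for every $\varepsilon>0$ there is a kernel $K(t)=(1-t^2)_++\psi(t)$ as in (B0), with $\|\psi\|_M\le\varepsilon$ and $V_4=\infty$. For any $m,\ell,p_n$ as in (B0), any $\Theta_n$, and any $\bar h_n\in(0,\infty]$, the rule based on $K$ is inconsistent for some regular model in which $\eta$ and $g$ are constant and $S$ lies on a line. The same conclusion holds when no labels are missing.
\end{thm}

With no missing labels, $\hT$ is the classical data-splitting kernel rule. That rule is therefore not universally consistent on the real line, even for a decreasing kernel that is infinitely differentiable on its support. We have not determined whether (V) and $k_n/\log n\to\infty$ suffice for a general kernel when $\bar h_n$ is fixed.

\section{Proofs of the main results}\label{proofs}
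The letters $c,C$ denote positive constants that do not depend on $n$. Put $a(x)=E[\Delta Y|\chi=x]$, $b(x)=E[\Delta(1-Y)|\chi=x]$, and
\[
R_\theta=a+(1-a-b)\frac{\theta a}{\theta a+b}.
\]
By (\ref{model}), $1-a-b=e^g(\theta^*a+b)$ and $\eta-a=e^g\theta^*a$. Hence $R_{\theta^*}=\eta$, which is Lemma 1 of Mojirsheibani (2025). Also $R_1=a/(a+b)$, and $R_\theta$ is nondecreasing and Lipschitz in $\theta\in\Theta$. The estimate $\widehat R_{\theta,h}$ is the same expression evaluated at $(W_1/W,W_0/W)$.

For $0<u\le m$ let $r(u)=\inf\{h:m\phi(h)\ge u\}\in(0,\infty)$, and put $r(u)=\infty$ for $u>m$. For $u\le m$ we have $\phi(r(u)/2)<u/m\le\phi(2r(u))$, so (B1) gives
\begin{equation}\label{radius}
m\,\mu(B(x,r(u)))\le C_0u\quad(x\in S),\qquad m\,\phi(r(u)/2)\ge u/C_0^2 .
\end{equation}
For fixed $u$ we have $r(u)\to0$, and in a regular model $r(u)\in H_n$ eventually.

Let $\nu$ be the law of $(\chi,Y)$ and put $\hnu(A)=\ell^{-1}\sum w_i\ind\{(\chi_i,Y_i)\in A\}$, summing over the validation sample. A subset of $\X$ is identified with its product with $\{0,1\}$. We first prove nine lemmas.

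\begin{lem}\label{L1}
Let $\mathcal A$ be a class of sets, possibly depending on the training sample, whose VC dimension is at most $V\ge1$. Then $E\sup_{A\in\mathcal A}|\hnu(A)-\nu(A)|\le C\sqrt{V/k_n}$.
\end{lem}
\pf{LEMMA \ref{L1}}
We have $E[w|\chi,Y]=1$ and $Ew^2\le1/p_n$. Given the training sample, the class $\{w\ind_A\}$ has envelope $w$ and uniform entropy integral at most $C\sqrt V$. The bound follows from van der Vaart and Wellner (1996; Theorems 2.6.4 and 2.14.1). \epf

\begin{lem}\label{L2}
{\rm(i)} Where $W_0+W_1>0$, the partial derivatives of (\ref{vote}) in $W_1,W_0,W_*$ are bounded by $CW/(W_0+W_1)$, and the derivative in $\theta$ is bounded by $CW$.

\noindent{\rm(ii)} Fix $x,\theta,h$ and $\lambda\ge1$, and condition on the training pairs $(\chi_i,Y_i)$. If at least $v\ge1$ training points lie in $B(x,h/2)$, then $|G_{\theta,h}(x)|\le\lambda$ has conditional probability at most $C\lambda/\sqrt v$.
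\end{lem}
\pf{LEMMA \ref{L2}}
Part (i) follows by differentiation. For (ii) we adapt the antichain argument of Erd\H{o}s (1945). The total weight $W\ge K(1/2)v$ does not depend on the $\Delta_i$. We may assume that $\lambda<W/3$, since otherwise the bound is trivial.

If $2W_1\le W_0\min(1,1/\theta_+)$, then $\rho\le1/3$ and $G\le-W/3$. Likewise, if $W_1>0$ and $2W_0\le W_1\min(1,\theta_-)$, then $G\ge W/3$. So $|G|\le\lambda$ implies $c\le\rho\le1-c$.

Put $e_i=\Delta_i$ if $Y_i=1$ and $e_i=1-\Delta_i$ if $Y_i=0$. Raising $e_i$ from 0 to 1 moves the weight $K_i$ of that point from $W_*$ to $W_1$, or from $W_0$ to $W_*$. This does not decrease $\rho$. By the second form of (\ref{vote}), it raises $G$ by at least $2K_i\min(\rho,1-\rho)$, where $\rho$ is the value before the move. Now fix the $e_i$ outside $B(x,h/2)$. In the cube of the remaining $e_i$, every chain contains at most $C\lambda$ points with $|G|\le\lambda$. These points therefore form a union of at most $C\lambda$ antichains.

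Generate each remaining $e_i$ by a fair coin with probability $2\pi$, and by another suitable coin otherwise. With probability at least $1-C/v$, the number $s$ of fair coins is at least $\pi v$. Given everything except their outcomes, an antichain has probability at most $s^{-1/2}$ by Sperner's theorem. \epf

The next lemma is the key to Theorem \ref{T1}. It is close in spirit to the dispersion condition of Balcan et al (2018).

\begin{lem}\label{L3}
In the setting of Theorem \ref{T1}, let $u_0$ exceed a suitable constant. There is a set $\mathcal G\subset S$, depending on the training sample, such that $W_0+W_1\ge1$ on $\mathcal G$ for all $h\ge h_-$, $E\mu(\mathcal G^c)\le C/u_0$, and
\[
E\sup_{\theta\in\Theta,\ h_-\le h\le h_+}\mu\{x\in\mathcal G:|G_{\theta,h}(x)|\le1\}\le C\big\{u_0^{-1/2}+\phi(h_+)\log u_0\big\}.
\]
\end{lem}
\pf{LEMMA \ref{L3}}
Let $u$ range over the numbers $2^ju_0\le m$, $j\ge0$. The intervals $[r(u),r(2u))$ cover $[h_-,\infty)$. Put $x$ in $\mathcal G$ if, for every such $u$, the ball $B(x,r(2u))$ contains at most $4C_0u$ training points and $B(x,r(u)/2)$ contains at least $\pi u/(2C_0^2)$ training respondents. By (\ref{radius}) and Chebyshev's inequality, $P\{x\notin\mathcal G\}\le\sum_uC/u\le C/u_0$. For $x\in\mathcal G$ and $r(u)\le h<r(2u)$,
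\begin{equation}\label{good}
cu\le W_0+W_1\le W\le Cu .
\end{equation}

Fix $q\ge5$ points $x_1,\dots,x_q\in S$ at mutual distances at least $2h_+$. Let $\mathcal E_u$ be the event that they all lie in $\mathcal G$ and that $\max_j|G_{\theta,h}(x_j)|\le1$ for some $\theta\in\Theta$ and some $h\le h_+$ in $[r(u),r(2u))$. Condition on the pairs $(\chi_i,Y_i)$. We may assume that the covariates permit all $x_j$ to lie in $\mathcal G$.

Cut this range of $h$ into at most $Cqu$ intervals, on each of which the monotone function $\sum_jW(x_j)$ changes by at most 1. Cut $\Theta$ into at most $Cu$ intervals of length at most $1/u$. Choose a point in each resulting rectangle. These choices do not involve the $\Delta_i$. By (\ref{good}) and Lemma \ref{L2}(i), on $\mathcal E_u$ all $q$ votes are bounded by a constant, independent of $q$, at one of the chosen points. At a chosen point the $q$ votes are conditionally independent, because the balls $B(x_j,h)$ are disjoint. Lemma \ref{L2}(ii) gives
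\[
P\Big\{\bigcup_u\mathcal E_u\Big\}\le\sum_uCqu^2\big(C/\sqrt u\big)^q\le Cq\,u_0^2\big(C/\sqrt{u_0}\big)^q .
\]

Let $Z$ be the supremum in the statement. Choosing the points one at a time shows that the $2h_+$-separated $q$-tuples in a set $A\subset S$ have $\mu^{\otimes q}$-measure at least $(\mu(A)-qC_0\phi(h_+))_+^q$. By Fubini's theorem,
\[
E\big(Z-qC_0\phi(h_+)\big)_+^q\le Cq\,u_0^2\big(C/\sqrt{u_0}\big)^q .
\]
Take $q=5+\lceil\log u_0\rceil$, so that $(Cqu_0^2)^{1/q}$ is bounded, and apply Jensen's inequality. \epf

\begin{lem}\label{L4}
Assume (B1) and (B2). Let $\beta_n\to0$ and $I_n(u)=[r(u),\,r(u)\vee\beta_n]$. Put
\[
Z_n(u)=\int\sup_{\theta\in\Theta,\ h\in I_n(u)}|\widehat R_{\theta,h}-R_\theta|\,d\mu .
\]
Then $\lim_{u\to\infty}\limsup_nEZ_n(u)=0$. If $a$ and $b$ are constant, one may take $I_n(u)=[r(u),\infty)$; this includes the case of constant $\eta$ and no missing labels.
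\end{lem}
\pf{LEMMA \ref{L4}}
Fix $x\in S$ and $\varepsilon>0$. Condition on the training covariates and number them by increasing distance from $x$. Let $S_j=\sum_{i\le j}(\Delta_iY_i-a(\chi_i))$, and let $\xi$ be the value of $W$ at $h=r(u)$. By Hoeffding's inequality, $|S_j|\le\varepsilon(j+\xi)$ for all $j$, except with probability $2\sum_je^{-2\varepsilon^2(j+\xi)}$. By (\ref{radius}), $\xi\ge cu$ except with probability $C/u$.

The weights $K_i=K(\|x-\chi_i\|/h)$ decrease in $i$ and are at most 1. Summation by parts therefore gives, simultaneously for all $h\ge r(u)$,
\[
\Big|W_1-\sum_iK_i\,a(\chi_i)\Big|\le\varepsilon(W+\xi)\le2\varepsilon W .
\]
By continuity, $\sum_iK_ia(\chi_i)/W\to a(x)$ uniformly over $I_n(u)$. The same argument applies to $W_0/W$ and $b$. Since $a+b\ge\pi$, the expression $R_\theta$ is continuous at $(a(x),b(x))$, uniformly in $\theta$. Bounded convergence completes the proof. \epf

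By the standard plug-in inequality (Devroye et al (1996; Ch.\,2)), for $h\in I_n(u)$,
\begin{equation}\label{plug}
L(T_{\theta,h})-L^*\le2Z_n(u)+C|\theta-\theta^*| .
\end{equation}

\begin{lem}\label{L5}
If (B1) and {\rm(V)} hold and $k_n\to\infty$, then for every fixed $u$,
\[
E\sup_{\theta\in\Theta,\ h\le r(u)}|\hL(T_{\theta,h})-L(T_{\theta,h})|\to0 .
\]
\end{lem}
\pf{LEMMA \ref{L5}}
Let $D$ be the set of $x$ that are not training points and have at most $N$ training points in $B(x,r(u))$. By (\ref{radius}), $E\hnu(D^c)=E\mu(D^c)\le C_0u/N$. On $D$ the decisions are determined by a configuration of length at most $N$. So the sets $\{(x,y):x\in D,\ T_{\theta,h}(x)\ne y\}$ form a class of VC dimension at most $V_N$. By Lemma \ref{L1}, the expectation is at most $C\sqrt{V_N/k_n}+2C_0u/N$. Let $n\to\infty$ and then $N\to\infty$. \epf

Our counterexamples need a single law $\mu$ that is unfavorable at infinitely many sample sizes. We build it by a Cantor-type construction. Call finite sets $B_1,\dots,B_Q\subset\X$, of equal cardinality at least 2, a \emph{$C_0$-array} if
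\[
|B_i\cap B(y,8h)|\le C_0\,|B_j\cap B(y',h)|\qquad\text{for all } i,j,\ y\in B_i,\ y'\in B_j,\ h>0 .
\]
Let $E_0=\{0\}$. At stage $t$, given $E_{t-1}=\{x_1,\dots,x_Q\}$, choose a $C_0$-array and then a factor $s_t>0$. Put $E_t=\bigcup_i(x_i+s_tB_i)$, and call the points of $x_i+s_tB_i$ the children of $x_i$. Finally choose a tolerance $\zeta_t>0$. Let $\mu$ be the law of the limit of a uniformly random line of descent.

\begin{lem}\label{L6}
If each $s_t$ is small enough, then $\mu$ satisfies (B1), $m\phi(\bar h_n)\to\infty$, and every point of $S$ is within $\zeta_t$ of its ancestor in $E_t$.
\end{lem}
\pf{LEMMA \ref{L6}}
Let $\sigma_t$ be the least distance in $E_t$, with $\sigma_0=\infty$ and $\zeta_0=1$. Put
\[
\alpha_t=\min\Big\{\zeta_t,\ \sigma_t/100,\ \tfrac13\min_{n\le|E_{t+1}|^2}\bar h_n\Big\}.
\]
Require each displacement at stage $t'$ to be at most $2^{t-t'}\alpha_t$ for all $t<t'$. Then every descendant of a point of $E_t$ is within $\alpha_t$ of it. The limits form a compact set $S$, and $\mu$ has no atoms. For $|E_t|^2<n\le|E_{t+1}|^2$ we have $\phi(\bar h_n)\ge1/|E_t|\ge n^{-1/2}$.

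Given $h$, choose $t$ with $\sigma_t/8<h\le\sigma_{t-1}/8$, and let $x,x'\in S$. Every point of $S\cap B(x,2h)$ shares its ancestor in $E_{t-1}$ with $x$, and their ancestors in $E_t$ are less than $4h$ apart. The ball $B(x',h)$ contains every point whose ancestor in $E_t$ is within $h/2$ of that of $x'$. The array property gives $\mu(B(x,2h))\le C_0\,\mu(B(x',h))$. \epf

Multiplying all distances and the bandwidth by $s_t$ does not change a vote. We therefore describe each stage before scaling. Each stage is designed for one sample size $n$ and uses finitely many bandwidths, and $s_t$ is taken so small that the scaled bandwidths lie in $H_n$. Write ${\bf 1}$ for the constant classifier 1.

\begin{lem}\label{L7}
Consider a regular model with $\theta^*=\theta_-$, $g\equiv0$ and $\eta\equiv\frac12+\varepsilon$, where $0<\varepsilon\le\frac14$, or the same model with no missing labels. Suppose that for some $\alpha>0$,
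\[
P\{\hL(\hT)\le\hL({\bf 1})-\alpha\}\ge\alpha\quad\text{for infinitely many } n .
\]
Then the rule is inconsistent.
\end{lem}
\pf{LEMMA \ref{L7}}
Let $\mathcal B$ be the set of $x$ with $T_{\theta,h}(x)=0$ for some $\theta\in\Theta$ and $h\ge r(u)$. Since $R_\theta\ge R_{\theta_-}=\frac12+\varepsilon$, Lemma \ref{L4} lets us fix $u$ so that $E\hnu(\mathcal B)=E\mu(\mathcal B)\le\alpha^2/2$ for large $n$. For $h\ge r(u)$ we have $\hL(T_{\theta,h})\ge\hL({\bf 1})-\hnu(\mathcal B)$. By Markov's inequality, $P\{\widehat h<r(u)\}\ge\alpha/2$ for infinitely many $n$.

Let $U_n$ be the $\mu$-measure of the set of $x$ with no training point in $B(x,r(u))$. By (\ref{radius}), $EU_n\ge(1-C_0u/m)^m$. Replacing one training point changes $U_n$ by at most $C_0u/m$, so ${\rm Var}\,U_n\to0$. If $\widehat h<r(u)$, then $\hT=0$ on this set and $L(\hT)-L^*\ge2\varepsilon U_n$. Hence $\limsup_nEL(\hT)-L^*\ge\alpha\varepsilon e^{-C_0u}$. \epf

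\begin{lem}\label{L8}
Suppose that $V_N=\infty$ for some $N$ and that $\Theta_n=\Theta$. Then, for any $\bar h_n$, the rule is inconsistent for a model as in Lemma \ref{L7} with $S$ on a line. If arbitrarily large sets of configurations of length at most $N$ without the mark $*$ are shattered, this holds for any $\Theta_n$, and also with no missing labels.
\end{lem}
\pf{LEMMA \ref{L8}}
{\it (i) Shattering can be made stable.} Take a finite shattered set of configurations and a finite set of witnesses $(\theta,h)$. Pad each configuration to length $N$ with distances exceeding all witness bandwidths. Multiply every distance marked 1 by a factor slightly larger than 1. Positive votes remain positive by continuity. If a vote had $W_1=0$, all distances marked 1 now exceed $h$. If a nonpositive vote had $W_1>0$, it is now negative, because $K$ is strictly decreasing and (\ref{vote}) is strictly increasing in $W_1$. Thus all decisions are unchanged, and they survive any sufficiently small change of the distances. In particular we may take the distances in each configuration to be distinct.

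\vspace{1mm}\noindent{\it (ii) The law of $\chi$.} At stage $t$ let $Q=|E_{t-1}|$. Choose $n$, larger than at earlier stages, with $m\ge2(Q+N)$, and put $F=\lceil m/Q\rceil$. Take $QF$ stably shattered configurations. Represent each by a \emph{cluster} on a line: a center $y$ and satellites $y+d_1,\dots,y+d_N$. Form each $B_i$ from $F$ of these clusters, with consecutive centers a distance $D$ apart. Here $D$ exceeds four times every distance $d_j$ and every witness bandwidth. A ball of radius $h$ centered in $B_i$ contains $\min(F,1+h/D)$ of its points, up to factors depending only on $N$. So the $B_i$ form a $C_0$-array, with $C_0$ independent of $t$. Choose $\zeta_t$ small enough to preserve the shattering, and apply Lemma \ref{L6}.

\vspace{1mm}\noindent{\it (iii) Overfitting.} Use the model of Lemma \ref{L7} and the sample size of stage $t$. Call a cluster \emph{ready} if its center has no training descendant and exactly one validation descendant, and each satellite has exactly one training descendant, carrying the prescribed mark. Each point of $E_t$ has mass $1/(QF(N+1))$, where $m\le QF\le2m$. The required marks have probabilities bounded below, uniformly in $\varepsilon$. So the training requirements hold with probability at least $c$. Since $\ell\le m$, the validation requirement holds, independently, with probability at least $c\ell/m$. The expected number of ready clusters is thus at least $c_N\ell$, where $c_N\in(0,1)$ depends on neither $t$ nor $\varepsilon$.

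Choose a witness whose classifier $T^\circ$ is correct at the validation points descending from the centers of ready clusters. This choice depends only on the training sample, the validation covariates, and the labels of those points. Given these, each other validation point has expected weighted loss at most $\frac12+\varepsilon$. With $\varepsilon=c_N/8$,
\[
E\hL(\hT)\le E\hL(T^\circ)\le(1-c_N)(\tfrac12+\varepsilon)\le\tfrac12-3\varepsilon=E\hL({\bf 1})-2\varepsilon .
\]
Also $E\hL({\bf 1})^2\le1+1/k_n\le2$. By the Cauchy--Schwarz inequality, $P\{\hL({\bf 1})-\hL(\hT)\ge\varepsilon\}\ge\varepsilon^2/2$. Now apply Lemma \ref{L7}. For the last assertion, note that a vote without the mark $*$ does not depend on $\theta$. \epf

Let $\hL^o$ be $\hL$ with the weights $w_i$ replaced by $\Delta_i$, and put $L^o(T)=P\{\Delta=1,\ T(\chi)\ne Y\}$. The proofs of Lemmas \ref{L1} and \ref{L5}, and of the bound in Theorem \ref{T1}, apply unchanged to $\hL^o-L^o$, with $\ell$ in place of $k_n$.

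\begin{lem}\label{L9}
Let $\theta_-<\theta_+$ and $\liminf k_n/\log n<\infty$. Suppose that $\sup_{\Theta_n\times H_n}|\hL^o-L^o|\to0$ in probability for every regular model. Then the rule is inconsistent for a regular model with constant $g$. If $\inf_n\bar h_n>0$, then $\eta$ can be taken Lipschitz.
\end{lem}
\pf{LEMMA \ref{L9}}
{\it (i) A tie at a wrong parameter.} Restrict $n$ to a subsequence on which $k_n\le C_*\log n$. Take a constant $g$ so negative that $P\{\Delta=0|\chi,Y\}\le1/(1000C_*)$. Let $\theta^*=\theta_+$ if $\theta_+>1$, and $\theta^*=\theta_-$ otherwise. The values $\theta\in\Theta$ that are at distance less than $1/n$ from $\Theta_n$ infinitely often form a dense $G_\delta$ set. Choose such a value $\theta_0$ strictly between 1 and $\theta^*$. Pass to a further subsequence with $\theta_n\in\Theta_n$ and $|\theta_n-\theta_0|<1/n$.

Since $g$ is constant, $a$ and $b$ are affine functions of $\eta$. The expression $R_{\theta_0}$ has a positive derivative in $a$ and a negative one in $b$. As a function of $\eta\in(0,1)$ it therefore increases from 0 to 1 with positive derivative. Let $\eta_0$ be the value at which it equals $1/2$. There $R_\theta$ is strictly increasing in $\theta$, so $R_{\theta^*}=\eta_0$ and $R_1=a/(a+b)$ lie on opposite sides of $1/2$.

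Hence there is a $\gamma\in(0,1)$ with the following property. If $\eta$ is uniformly close to $\eta_0$, the Bayes classifier is a constant $y^*$, this class is the less likely one among respondents, and $|2\eta-1|\ge\gamma$ and $|a-b|\ge\gamma$. For every classifier $T$,
\begin{equation}\label{opposite}
L(T)-L^*\ge\gamma\,\mu\{T\ne y^*\},\qquad \gamma\,\mu\{T\ne y^*\}\le L^o(y^*)-L^o(T)\le\mu\{T\ne y^*\}.
\end{equation}

\noindent{\it (ii) The geometry of one stage.} Let $Q=|E_{t-1}|$. Take a large $n$ in the subsequence, and let $J=J_t=2^R$ be the largest power of 2 not exceeding $n^{1/40}$. We require $J\ge Q$. Map the binary words $\omega$ of length $2R$ to the vectors
\[
\sum_{j=1}^{2R}2^{-j-2}\,e_{\omega_1\cdots\omega_j},
\]
where the $e$'s are orthonormal. These $J^2$ vectors have a common norm $\varrho<1/6$. The distance between two of them depends only on the first place $j$ at which the words differ, and lies between $2^{-j-2}$ and $2^{-j-1}$.

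A \emph{group} is a translated copy of this set. Each $B_i$ consists of $J$ pairs of groups, the $l$th pair translated by $4le_0$ and $(4l+1)e_0$. The unit vector $e_0$ and the vectors used by different groups are mutually orthogonal. All distances between the two groups of a pair equal $D=(1+2\varrho^2)^{1/2}$. In each group, call the $4J$ words beginning with $R-2$ zeros \emph{control points}, and call the others \emph{core points}.

Put $\tau=J^{-5}$ and $h_j=D+2j\tau$ for $1\le j\le J$. Split the control points of each group into $J$ quadruples. Move them parallel to $e_0$ so that the $j$th quadruple lies at distances
\[
h_j-\tau,\quad h_j,\quad h_j,\quad h_j+\tau
\]
from every core point of the partner group. These moves have size $O(J^{-4})$, much less than the least distance between points. A ball of radius $h$ centered in $B_i$ thus contains $\min(J^3,1+J^2h)$ of its points, up to absolute factors. So the $B_i$ form an array with an absolute constant.

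\vspace{1mm}\noindent{\it (iii) The regression function.} Put $\kappa=\lfloor R/2\rfloor$, which is at least $(\log n)/100$ for large $n$. Choose signs $\varsigma_{vj}$, indexed by the $2QJ$ groups $v$ and by $j\le J$, with two properties. First, every prescription of signs on at most $\kappa$ groups is realized by some $j$. Second, for every $j$, each sign occurs on at least a third of the groups. Independent fair signs violate these properties with probability at most $(4QJ)^\kappa\exp(-J2^{-\kappa})+2Je^{-cJ}\to0$, so such a choice exists.

Define $f_t$ on $E_t$ to be zero at core points and $\varsigma_{vj}\cdot(1,-1,-1,1)$ on the $j$th quadruple of the partner of $v$. Let $x$ be a core point of $v$. We claim that
\begin{equation}\label{tent}
\varsigma_{vj}\sum_yf_t(y)\,K(\|x-y\|/h_j)\ge c\tau .
\end{equation}
Only $v$ and its partner meet $B(x,h_j)$. In the partner, quadruple $j$ contributes $K(1-\tau/h_j)\ge c\tau$, because $K'(1-)<0$. Later quadruples contribute nothing. Each earlier one contributes a second difference of $K$ within $[0,1]$, for a total of $O(J\tau^2)$. The control points of $v$ itself were at a common distance $d\ge1/J$ from $x$, and are now at distances $d+O(J^{-7})$. Their values of $f_t$ sum to zero, so they contribute $O(J^{-6})=o(\tau)$. This proves (\ref{tent}).

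Apply Lemma \ref{L6}, extend $f_t$ to $S$ through ancestors, and put
\[
\eta=\eta_0+\sum_tJ_t^{-5}f_t .
\]
This function is continuous. Take the $J_t$ so large that (\ref{opposite}) holds and $\sum_t4/J_t\le\gamma/1000$.

Suppose that the ancestors of $x\in S$ at stages $1,\dots,t$ are all core points, the last one in group $v$. The earlier functions $f_1,\dots,f_{t-1}$ vanish on $B(x,s_th_j)$. Let $\bar\eta_j(x)$ be the average of $\eta$ under $K(\|x-y\|/(s_th_j))\,\mu(dy)$. A pair of groups has $2J^2$ points, so (\ref{tent}) gives
\begin{equation}\label{signal}
\varsigma_{vj}\,(\bar\eta_j(x)-\eta_0)\ge cJ^{-12},
\end{equation}
provided that $\zeta_t$ is small enough and the later $J_{t'}$ are large enough. We choose them so.

If $\inf_n\bar h_n>0$, the bounds on the displacements at stage $t$ can be fixed before $J$ is chosen. Since $B_i$ has radius $O(J)$, we may then take $s_t=J^{-2}$. Descendants of distinct points of $E_t$ are at least $cJ^{-4}$ apart, so $J_t^{-5}f_t$ has Lipschitz constant $O(1/J_t)$. Hence $\eta$ is Lipschitz in this case.

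\vspace{1mm}\noindent{\it (iv) Fitting the follow-up labels.} Use the sample size of stage $t$, and let $T_j=T_{\theta_n,s_th_j}$. For $x$ as in (\ref{signal}), the mean of $W/m$ is at least $K(1/2)/(2QJ)\ge cJ^{-2}$. By Hoeffding's inequality, the three quantities $W_z/m$ are within $J^{-15}$ of their means for all $j$, except with probability $6J\exp(-2mJ^{-30})\to0$. In that case the regression estimate behind $T_j(x)$ is within $O(J^{-13})$ of the value of $R_{\theta_0}$ at $\eta=\bar\eta_j(x)$. By (\ref{signal}), $2T_j(x)-1=\varsigma_{vj}$.

Let $\mathcal B$ be the set of all $x\in S$ for which this last identity fails for some $j$. It depends only on the training sample, and $E\hnu(\mathcal B)=E\mu(\mathcal B)\le\gamma/1000+o(1)$. The expected number of follow-up points is at most $(\log n)/1000\le\kappa/10$. Two of them share a group with probability at most $k_n^2/(2QJ)\to0$. So, with probability at least $3/4$ for large $t$, there are at most $\kappa$ follow-up points, they lie in distinct groups, and $\mu(\mathcal B)+\hnu(\mathcal B)\le\gamma/12$.

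On this event some $T_j$ is correct at every follow-up point outside $\mathcal B$. Therefore
\[
\hL^o(\hT)\le\hL(\hT)\le\hL(T_j)\le\hL^o(T_j)+\hnu(\mathcal B).
\]
Also $\mu\{T_j\ne y^*\}\ge\frac13-\mu(\mathcal B)$. By (\ref{opposite}) and the assumed uniform convergence,
\[
\mu\{\hT\ne y^*\}\ge L^o(y^*)-L^o(\hT)\ge\gamma\big(\tfrac13-\mu(\mathcal B)\big)-\hnu(\mathcal B)-o_P(1)\ge\gamma/4-o_P(1).
\]
Using (\ref{opposite}) once more gives $\limsup_nEL(\hT)-L^*\ge\gamma^2/8$. \epf

\pf{THEOREM \ref{T1}}
The expectation is at most 2, so we may assume that $u_0$ is large. Take $\mathcal G$ from Lemma \ref{L3}. The function $h\mapsto\int W\,d\mu$ is continuous, nondecreasing and at most $m$. Cut $[h_-,h_+]$ into closed intervals on which it changes by at most $n^{-3}$, and cut $\Theta$ into intervals of length at most $n^{-3}$. This gives at most $Cn^7$ rectangles $\mathcal P$, which depend only on the training sample. Choose a point in each, with vote $G_{\mathcal P}$ and classifier $T_{\mathcal P}$.

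Each $W_z$ is monotone in $h$. By Lemma \ref{L2}(i) and Markov's inequality, the set of $x\in\mathcal G$ whose vote varies by more than 1 over $\mathcal P$ has measure at most $Cm/n^3$. Let $D_{\mathcal P}$ be the set of $x$ whose decision is not constant over $\mathcal P$. Then
\[
\mu(D_{\mathcal P})\le\mu(\mathcal G^c)+\mu\{x\in\mathcal G:|G_{\mathcal P}(x)|\le1\}+Cn^{-2}.
\]
For $(\theta,h)\in\mathcal P$,
\[
|\hL(T_{\theta,h})-L(T_{\theta,h})|\le|\hL(T_{\mathcal P})-L(T_{\mathcal P})|+|\hnu(D_{\mathcal P})-\mu(D_{\mathcal P})|+2\mu(D_{\mathcal P}).
\]
The first two terms involve a class of at most $Cn^7$ sets, whose VC dimension is $O(\log n)$. Lemmas \ref{L1} and \ref{L3} give the stated bound.

For the last assertion, fix $u$. Eventually $[h_-,h_+]\subset[r(u),h_+]$. Apply the bound to the larger interval, use (\ref{radius}), and let $n\to\infty$ and then $u\to\infty$. This shows that $E\sup|\hL-L|\to0$. Now
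\begin{equation}\label{erm}
L(\hT)\le\inf_{\Theta_n\times H_n}L(T_{\theta,h})+2\sup_{\Theta_n\times H_n}|\hL-L| ,
\end{equation}
and the infimum tends to $L^*$ in mean by (\ref{plug}) and Lemma \ref{L4} with $\beta_n=h_+$. \epf

\pf{THEOREM \ref{T2}}
{\it Sufficiency in (i).} Use Lemma \ref{L5} on $(0,r(u)]$ and Theorem \ref{T1} on $[r(u),\bar h_n]$. Since $\phi(\bar h_n)\to0$,
\[
\limsup_nE\sup_{\Theta\times H_n}|\hL-L|\le C/\sqrt u
\]
for every $u$. So this limit is zero. Consistency follows from (\ref{erm}) and (\ref{plug}), for any $\Theta_n$.

\vspace{1mm}\noindent{\it Sufficiency in (ii).} Take $\beta_n=\bar h_n$ in Lemma \ref{L4}. If $\widehat h\ge r(u)$, apply (\ref{plug}) directly. If $\widehat h<r(u)$, compare $\hT$ with $T_{\theta^*,r(u)}$. In both cases
\[
L(\hT)-L^*\le2Z_n(u)+2\sup_{h\le r(u)}|\hL(T_{\theta^*,h})-L(T_{\theta^*,h})| .
\]
Lemmas \ref{L4} and \ref{L5} give consistency.

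\vspace{1mm}\noindent{\it Necessity.} Lemma \ref{L8} shows that (V) is necessary in both parts. Suppose that (V) holds. Since $\ell/\log n\to\infty$, the sufficiency argument for (i) shows that $\sup|\hL^o-L^o|\to0$ in mean for every regular model. By Lemma \ref{L9}, the condition $k_n/\log n\to\infty$ is necessary in (i), for any $\Theta_n$.

For (ii), suppose that $1\le k_n\le C_*$ along a subsequence. Take a model as in Lemma \ref{L7}, with $\mu$ built by Lemma \ref{L6} from identical two-point sets. The expected numbers of follow-up labels equal to 0 and to 1 are bounded away from zero and infinity. By Poisson approximation, with probability bounded below there are at least $2C_*$ of the first kind and none of the second. On that event $\hL({\bf 1})\ge2$. A bandwidth below all distances between training and validation points predicts 0 on the validation sample, and has $\hL\le1$ on the same event. Lemma \ref{L7} shows that the rule is inconsistent. \epf

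\pf{THEOREM \ref{T3}}
The vote is positive exactly when
\[
(\theta W_1+W_0)(W_1-W_0)+(\theta W_1-W_0)W_*>0 .
\]
Fix $s$ points. Their distances to the training points cut the $h$-axis into at most $sm+1$ intervals. On each interval, the $s$ expressions above are polynomials of degree at most 3 in $(\theta,h^{-2})$, and so they take $O(s^2)$ sign patterns (Pollack and Roy (1993)). If the points are shattered, then $2^s\le Cms^3$. The family therefore has VC dimension $O(\log n)$. By Lemma \ref{L1},
\[
E\sup|\hL-L|\le C\sqrt{\log n/k_n},\qquad E\sup|\hL^o-L^o|\le C\sqrt{\log n/\ell}\to0 .
\]
Sufficiency follows from (\ref{erm}) and from (\ref{plug}) with $h=r(u)$. The remaining claims follow from Lemma \ref{L9}. \epf

\pf{THEOREM \ref{T4}}
(i) We use two published results. The expansion of the real field by the functions of a quasi-analytic class $\mathcal C\{M\}$, restricted to compact boxes, is o-minimal (Rolin et al (2003)). Every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski (1992)). For a fixed list of marks, the inequality $G_{\theta,h}>0$ is definable in $(d_1,\dots,d_N,\theta,h)$. There are finitely many lists of length at most $N$, so $V_N<\infty$.

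\vspace{1mm}\noindent(ii) As in Sontag (1992), we hide a complicated function in a regular one and recover it by cancellation. Let $a_0\ge a_1\ge\cdots>0$ be summable. By H\"ormander (1990; Theorem 1.3.5), there is a smooth probability density $f$ supported in $[0,\sum a_j]$ with $|f^{(j)}|\le2^j/(a_0\cdots a_j)$. Take $a_0=\alpha$ and $a_j=\min\{\alpha,\,2M_{j-1}/(jM_j)\}$. Then $\|f\|_M<\infty$, and the support shrinks to a point as $\alpha\to0$. Given any open set $O\subset(0.8,0.9)$, a countable sum of small positive multiples of translates of such functions gives a smooth $\psi\ge0$ with $\{\psi>0\}=O$ and $\|\psi\|_M\le\min(\varepsilon,1/M_1)$. Since $|\psi'|\le1$, the kernel $K(t)=(1-t^2)_++\psi(t)$ is as in (B0).

Consider the configuration with mark 1 at distances $d$ and $d/7$, and mark 0 twice at distance $5d/7$. The quadratic terms cancel, because $1+1/49=2\cdot25/49$. Its vote equals $\psi(d/h)$ whenever $0.8<d/h<0.9$.

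It remains to choose $O$. For each $s\ge1$, take a geometric progression
\[
y_s\,q_s^{\,is+j},\qquad 0\le i<2^s,\quad1\le j\le s,\quad q_s>1,
\]
with different progressions lying in disjoint open subintervals of $(0.8,0.9)$. Let $O$ be a union of small intervals containing exactly those terms for which the $j$th binary digit of $i$ is 1. The $s$ configurations with $d=y_sq_s^{\,j}$ are then shattered by the bandwidths $h=q_s^{-is}$. So $V_4=\infty$, and no mark $*$ is used. Lemma \ref{L8} completes the proof. \epf

\vspace{6mm}\noindent{\bf\Large References}

\rf Balcan MF, Dick T, and Vitercik E (2018) Dispersion for data-driven algorithm design, online learning, and private optimization. Proc. 59th IEEE Symposium on Foundations of Computer Science, 603--614.

\rf Biau G, Bunea F, and Wegkamp M (2005) Functional classification in Hilbert spaces. IEEE Trans. Inform. Theory 51:2163--2172.

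\rf Devroye L (1988) Automatic pattern recognition: a study of the probability of error. IEEE Trans. Pattern Anal. Mach. Intell. 10:530--543.

\rf Devroye L, Gy\"orfi L, and Lugosi G (1996) A Probabilistic Theory of Pattern Recognition. Springer, New York.

\rf Erd\H{o}s P (1945) On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51:898--902.

\rf Ferraty F, Laksaci A, Tadj A, and Vieu P (2010) Rate of uniform consistency for nonparametric estimates with functional variables. J. Statist. Plann. Inference 140:335--352.

\rf Hall P and Kang KH (2005) Bandwidth choice for nonparametric classification. Ann. Statist. 33:284--306.

\rf H\"ormander L (1990) The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer, Berlin.

\rf Kim JK and Yu CL (2011) A semiparametric estimation of mean functionals with nonignorable missing data. J. Amer. Statist. Assoc. 106:157--165.

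\rf Laskowski MC (1992) Vapnik--Chervonenkis classes of definable sets. J. London Math. Soc. (2) 45:377--384.

\rf Macintyre A and Sontag ED (1993) Finiteness results for sigmoidal ``neural'' networks. Proc. 25th ACM Symposium on Theory of Computing, 325--334.

\rf Mojirsheibani M (2025) Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.

\rf Mojirsheibani M, Pouliot W, and Shakhbandaryan A (2022) On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

\rf Pollack R and Roy MF (1993) On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris S\'er. I 316:573--577.

\rf Rolin JP, Speissegger P, and Wilkie AJ (2003) Quasianalytic Denjoy--Carleman classes and o-minimality. J. Amer. Math. Soc. 16:751--777.

\rf Sontag ED (1992) Feedforward nets for interpolation and classification. J. Comput. System Sci. 45:20--48.

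\rf van der Vaart A and Wellner J (1996) Weak Convergence and Empirical Processes. Springer, New York.

\end{document}
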